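# A union bound for temporal constraint networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filling in the gaps of every constraint turns a temporal constraint satisfaction problem (TCSP) into a simple temporal problem (STP). This paper asks how long the gaps must be before that relaxation becomes misleading. We assume that the intervals are closed, that the relaxation is consistent and bounded, and that each constraint permits some value of the range which the relaxation computes for it. Let γ be the sum, over all constraints, of the fraction of that range which the constraint forbids.

We show that the TCSP is consistent whenever γ ≤ 1, and that each of its minimal constraints then retains at least a fraction 1 − γ of its range. The sum may be taken separately for each nonseparable component of the relaxation, over the constraints that cross it. The threshold is sharp. For rational data and every fixed ε > 0, a solution can be found in polynomial time when γ ≤ 1 − ε, whereas deciding consistency is NP-complete when γ ≤ 1 + ε. In geometric terms, we prove Bang's affine plank conjecture, in every dimension, for the case in which both the body and the planks are defined by difference constraints.

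## 1. Introduction

Metric information about time is commonly represented by the temporal constraint networks of Dechter, Meiri and Pearl [9]. Their variables are time points, and their constraints confine differences of time points to unions of intervals. With one interval per constraint (an STP), shortest paths answer all the usual queries. With two, deciding consistency is NP-hard.

Subsequent work has obtained tractable cases by restricting where disjunctions occur (see Comin and Rizzi [7]), by restricting the constraint graph and the coefficients (Dabrowski et al. [8]), or by allowing only single values to be excluded (Koubarakis [11]). For general networks, Schwalb and Dechter [15] replace each constraint by its convex hull and use the resulting STP for pruning.

Such a relaxation can prove a network inconsistent. This paper asks when it can prove a network *consistent*, given the lengths of the gaps that were filled in but not their positions.

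**Example 1.1.** Two vans must call at a depot between 8:00 and 9:00. The first cannot come strictly between 8:20 and 8:40, and the second cannot come strictly between 8:30 and 8:50. They must come at least 15 minutes apart, and the second at most 30 minutes after the first.

Let $X_1$ stand for 8:00, and $X_2, X_3$ for the two arrivals. With the gaps filled in, $X_2-X_1$ and $X_3-X_1$ range over $[0,60]$, and $X_3-X_2$ ranges over $[-60,30]$. Each of the three gaps occupies one third of its range.

It is tempting to treat these fractions as probabilities, and to conclude that a solution survives as long as they add up to at most one. The argument is invalid, since in general no distribution on scenarios makes all differences even roughly uniform (Example 3.6). We show that its conclusion is nevertheless true. Write γ for the sum of the fractions. For networks with closed intervals, whose relaxation is consistent and bounded and leaves each constraint at least one permitted value, we obtain:

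1. a consistency criterion, γ ≤ 1, which holds for every number of time points and every constraint graph;
2. a stronger, local form of the criterion, and a guarantee that at most a fraction γ of any range computed by the relaxation is infeasible;
3. an algorithm that finds a solution in polynomial time when the data are rational and γ ≤ 1 − ε, for fixed ε > 0, and in pseudo-polynomial time when the data are integral and γ ≤ 1;
4. a proof that deciding consistency is NP-complete when γ ≤ 1 + ε.

The criterion is a case of a conjecture of Bang [6] on covering convex bodies by planks. The best general bound we know of, due to Bakaev and Yehudayoff [4], yields consistency for $n$ time points when $\gamma<2/(1+\sqrt{n-1})$. We remove the dependence on $n$ by showing that the earliest and latest scenarios of an STP, once averaged, have exactly the symmetry that Bang's method needs.

Section 2 gives the definitions. Section 3 proves the criterion, and Section 4 its local form. Section 5 presents the algorithms, and Section 6 the hardness result. Section 7 compares the results with earlier work, and Section 8 concludes.

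## 2. Frames and gaps

A TCSP $T$ has real variables $X_1,\dots,X_n$, where $n\ge2$, and constraints $X_j-X_i\in T_{ij}$. Each $T_{ij}=-T_{ji}$ is a finite union of closed, possibly unbounded, intervals. Unary constraints are expressed by letting one of the variables serve as the origin. We write $S\oplus T$ for the intersection of two networks, $|A|$ for the total length of a set $A$, and

$$\Delta_{ij}x=x_j-x_i \qquad (x\in\mathbb R^n).$$

The *distance graph* of an STP $S$ has an arc $k\to l$ of weight $a_{kl}$ for each inequality $X_l-X_k\le a_{kl}$. Let $d_{ij}$ be the length of a shortest path from $i$ to $j$. We call $S$ *bounded* if all the $d_{ij}$ are finite. We use three facts from [9].

- An STP is consistent if and only if its distance graph has no negative cycle [9, Theorem 3.1].
- Over the solutions of a consistent STP, $X_j-X_i$ takes exactly the values in the *range* $I_{ij}=[-d_{ji},d_{ij}]$ [9, Corollary 3.5].
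- Over the solutions of a TCSP, the values of $X_j-X_i$ form a finite union of closed intervals, the *minimal constraint* $M_{ij}$ [9, Theorem 4.2].

The *width* of a pair is

$$w_{ij}=|I_{ij}|=d_{ij}+d_{ji}. \tag{2.1}$$

Widths are nonnegative and symmetric, and obey the triangle inequality. For a cyclic sequence of nodes $C$, let $d(C)$ be the sum of $d_{kl}$ over its consecutive pairs. Any two nodes $i,j$ of $C$ satisfy $w_{ij}\le d(C)$.

**Definition 2.1.** A *frame* for $T$ is a consistent, bounded STP $S$ on the same variables such that $T_{ij}\cap I_{ij}\ne\emptyset$ for all $i,j$.

Our task is to solve $S\oplus T$. The main example of a frame is the *hull* of $T$, obtained by replacing each constraint by its convex hull; in that case $S\oplus T=T$. If the hull is inconsistent, or some $T_{ij}$ misses its range, then $T$ is inconsistent, and one shortest-paths computation reveals this.

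An unbounded hull can be treated one strongly connected component at a time. Given solutions of the components, translate them far apart, in an order that places the tail of every arc between components later than its head. Every difference between components then falls in a half-line of its constraint.

**Definition 2.2.** Let $S$ be a frame for $T$. A *gap* is a connected component of $I_{ij}\setminus T_{ij}$, for some $i<j$. The *gap fraction* of the pair is $f_{ij}=|I_{ij}\setminus T_{ij}|/w_{ij}$, or $0$ if $w_{ij}=0$. The *load* of the network is

$$\gamma=\sum_{i<j}f_{ij}. \tag{2.2}$$

We number the gaps $h=1,\dots,m$, and assume $m\ge1$, since otherwise every solution of $S$ solves $T$. If gap $h$ belongs to the pair $(i,j)$, we write $\Delta_h$, $I_h$ and $w_h$ for $\Delta_{ij}$, $I_{ij}$ and $w_{ij}$. Its length is $\ell_h>0$, so that $\gamma=\sum_h\ell_h/w_h$. By Definition 2.1, at least one endpoint of every gap is permitted by $T$.

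## 3. The union bound

For a cyclic sequence $C$ and a vector $x$, define the seminorm

$$\operatorname{var}_C(x)=\tfrac12\sum_{(k,l)\in C}|\Delta_{kl}x|.$$

Given a consistent, bounded STP, we associate with each pair $(i,j)$ its *chord*, the vector $v^{ij}$ with coordinates

$$v^{ij}_k=\tfrac12\,(w_{ik}-w_{jk}). \tag{3.1}$$

**Lemma 3.1.** *The chords of a consistent, bounded STP satisfy:*

(i) $\Delta_{ij}v^{ij}=w_{ij}$;

(ii) $\Delta_{kl}v^{ij}=\Delta_{ij}v^{kl}$, *and this number is at most* $\min(w_{ij},w_{kl})$ *in absolute value;*

(iii) $\operatorname{var}_C(v^{ij})\le d(C)$ *for every cyclic sequence* $C$.

**Proof.** By (3.1),

$$\Delta_{kl}v^{ij}=\tfrac12\,(w_{il}+w_{jk}-w_{ik}-w_{jl}).$$

This gives (i) and the symmetry in (ii). The bound in (ii) follows from the triangle inequality.

For (iii), the triangle inequality for $d$ shows that $(d_{ik})_k$ and $(-d_{kj})_k$ are solutions. They are the latest scenario relative to $X_i$ and the earliest relative to $X_j$ [9, Corollary 3.2]. Their average $e^{ij}$ is a solution too, and

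$$e^{ij}_k-e^{ji}_k=\tfrac12\,(d_{ik}-d_{kj}-d_{jk}+d_{ki})=v^{ij}_k.$$

For any solution $x$, the slacks $\sigma_{kl}(x)=d_{kl}-\Delta_{kl}x$ are nonnegative and sum to $d(C)$ along $C$. Summing

$$|\Delta_{kl}v^{ij}|\le\sigma_{kl}(e^{ij})+\sigma_{kl}(e^{ji})$$

along $C$ gives (iii). □

We will give each gap a displacement of the whole scenario, large enough to carry the offending difference across that gap.

**Definition 3.2.** A *system of moves* consists of vectors $u_1,\dots,u_m\in\mathbb R^n$ and positive weights $\mu_1,\dots,\mu_m$ such that, for all gaps $h,g$,

$$\Delta_hu_h\ge\ell_h,\qquad \mu_h\,\Delta_hu_g=\mu_g\,\Delta_gu_h. \tag{3.2}$$

The system *fits* the frame if every simple cycle $C$ of the distance graph satisfies

$$\sum_h\operatorname{var}_C(u_h)\le d(C). \tag{3.3}$$

Suppose that the system fits. Lower the weight of each arc $k\to l$ by $\frac12\sum_h|\Delta_{kl}u_h|$. A cycle $C$ originally weighs at least $d(C)$, so by (3.3) this *shrunken frame* is consistent. If $z$ is one of its solutions, then $z$ solves $S$, and so does each of the vectors

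$$x(s)=z+\tfrac12\sum_hs_hu_h,\qquad s\in\{-1,1\}^m. \tag{3.4}$$

Algorithm TOGGLE (Fig. 1) searches among these vectors. For each gap it is given a *target* $J_h\subseteq I_h$, a closed and possibly empty interval which is to be avoided.

> **Algorithm TOGGLE**
>
> 1. $z\leftarrow$ a solution of the shrunken frame;
> 2. $s\leftarrow(1,\dots,1)$;
> 3. while $\Delta_hx(s)\in J_h$ for some $h$ do $s_h\leftarrow-s_h$;
> 4. return $x(s)$.

Fig. 1. A local search among solutions of the frame.

The next lemma is a quantitative form of Bang's lemma [6], in the version for symmetric matrices given by Ball [5]. The potential function is Bang's.

**Lemma 3.3.** *Suppose that the system of moves fits, and that numbers $\delta_h>0$ satisfy $|J_h|\le\Delta_hu_h-\delta_h$ whenever $J_h\neq\emptyset$. Then the number of sign changes made by TOGGLE is at most*

$$\frac{2\sum_h\mu_hw_h}{\min_h\mu_h\delta_h}. \tag{3.5}$$

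**Proof.** Let $c_h$ be the midpoint of $J_h$, or any point of $I_h$ if $J_h$ is empty. Put

$$F(s)=\sum_h\mu_hs_h\Bigl(\Delta_h\frac{z+x(s)}2-c_h\Bigr).$$

Since $(z+x(s))/2$ solves $S$, we have $|F(s)|\le\sum_h\mu_hw_h$. Expanding,

$$F(s)=\sum_h\mu_hs_h(\Delta_hz-c_h)+\tfrac14\sum_{h,g}s_hs_g\,\mu_h\Delta_hu_g.$$

The terms with $g=h$ are constant. By the symmetry in (3.2), the remaining terms that involve $s_h$ add up to

$$s_h\,\mu_h\bigl(\Delta_hx(s)-c_h-\tfrac12s_h\Delta_hu_h\bigr).$$

Changing the sign of $s_h$ therefore increases $F$ by

$$\mu_h\bigl(\Delta_hu_h-2s_h(\Delta_hx(s)-c_h)\bigr).$$

When $\Delta_hx(s)\in J_h$, this is at least $\mu_h(\Delta_hu_h-|J_h|)\ge\mu_h\delta_h$. □

**Lemma 3.4.** *If some system of moves fits the frame $S$, then $S\oplus T$ is consistent.*

**Proof.** Fix $\delta>0$. Let $J_h$ consist of the points in the closure of gap $h$ whose distance from each permitted endpoint of the gap is at least $\delta$. There is at least one such endpoint, so $J_h$ is empty or has length at most $\ell_h-\delta$.

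By Lemma 3.3, TOGGLE halts. It returns a solution $x$ of $S$ in which every $\Delta_{ij}x$ is at distance less than $\delta$ from $T_{ij}\cap I_{ij}$. Translate $x$ so that $x_1=0$. The solutions of $S$ with $x_1=0$ form a compact set, and the $T_{ij}$ are closed. Hence any limit point as $\delta\to0$ solves $S\oplus T$. □

**Theorem 3.5 (Union bound).** *If $S$ is a frame for $T$ and $\gamma\le1$, then $S\oplus T$ is consistent.*

**Proof.** Let $v^h$ be the chord of the pair to which gap $h$ belongs, and set

$$\mu_h=\ell_h/w_h,\qquad u_h=\mu_hv^h. \tag{3.6}$$

Parts (i) and (ii) of Lemma 3.1 give (3.2). Part (iii) gives $\sum_h\operatorname{var}_C(u_h)\le\gamma\,d(C)$, so the system fits. □

**Illustration.** In Example 1.1 we have $w_{12}=w_{13}=60$, $w_{23}=90$ and $\gamma=1$. Translated so that their first coordinates vanish, the moves for the pairs $(1,2)$, $(1,3)$ and $(2,3)$ are

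$$(0,20,5),\qquad(0,5,20),\qquad(0,-15,15).$$

One solution of the shrunken frame is $z=(0,30,20)$. For small $\delta$, a run of TOGGLE visits

$$(0,35,40),\quad(0,15,35),\quad(0,10,15),\quad(0,25,0),\quad(0,45,5).$$

It ends with the vans arriving at 8:45 and 8:05.

The commuting story that runs through [9] also lies exactly on the threshold. Its gaps are $(40,60)$ in the range $[30,60]$ and $(30,40)$ in the range $[20,50]$, so its load is $\frac23+\frac13$.

The next example shows that the constant 1 cannot be increased, and that choosing a scenario at random does not explain the theorem.

**Example 3.6.** Let $n\ge3$, and let $S$ require $X_1\le\dots\le X_n$ and $X_n-X_1=1$. Each consecutive difference has range $[0,1]$. If $T$ requires $X_{i+1}-X_i\ge b_i$, where $0\le b_i\le1$, then $\gamma=\sum_ib_i$, and $S\oplus T$ is consistent exactly when $\gamma\le1$.

Under any distribution on the solutions of $S$, some consecutive difference has mean at most $1/(n-1)$. With probability at least $\frac12$ it falls in the first fraction $2/(n-1)$ of its range.

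## 4. Network-based bounds

In a large network, gaps that lie far apart should not have to share one budget. The topology of the frame tells us when they need not. Consider the constraint graph of $S$, which is connected because $S$ is bounded. The gaps may belong to pairs that are not edges of this graph.

**Definition 4.1.** A pair $(i,j)$ *crosses* a nonseparable component $B$ of the constraint graph of $S$ if deleting the edges of $B$ separates $i$ from $j$. The *local load* is

$$\gamma^*=\max_B\ \sum_{i<j,\ (i,j)\text{ crosses }B}f_{ij}. \tag{4.1}$$

Every pair of distinct nodes crosses some component, and there are at most $n-1$ components. Hence $f_{ij}\le\gamma^*\le\gamma\le(n-1)\gamma^*$.

**Theorem 4.2.** *Let $S$ be a frame for $T$ with $\gamma^*\le1$. Then the moves (3.6) fit, and $S\oplus T$ is consistent. Moreover, every minimal constraint of $S\oplus T$ satisfies*

$$|M_{kl}|\ge(1-\gamma^*)\,w_{kl}. \tag{4.2}$$

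**Proof.** Suppose that $(i,j)$ does not cross $B$. After the edges of $B$ are deleted, $i$ and $j$ lie in one connected piece, which contains exactly one node $b$ of $B$. Every path between this piece and a node $k$ of $B$ passes through $b$. Thus

$$w_{ik}=w_{ib}+w_{bk},\qquad w_{jk}=w_{jb}+w_{bk},$$

and by (3.1) the chord $v^{ij}$ is constant on $B$.

A simple cycle $C$ of the distance graph lies within one component $B$. Only the gaps of pairs that cross $B$ contribute to the left side of (3.3), which is therefore at most $\gamma^*d(C)$. Consistency follows from Lemma 3.4.

Now suppose that (4.2) fails for some $k\neq l$. Choose a finite union of open intervals $U\supseteq M_{kl}$ with $|U|<(1-\gamma^*)w_{kl}$, and let $T'$ be obtained from $T$ by removing $U$ from $T_{kl}$. Since

$$|T_{kl}\cap I_{kl}|\ge(1-\gamma^*)w_{kl}>|U|,$$

$S$ is a frame for $T'$. The local load has grown by less than $1-\gamma^*$, so $S\oplus T'$ has a solution $x$. This $x$ solves $S\oplus T$, yet $\Delta_{kl}x\notin M_{kl}$, a contradiction. □

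Thus the ranges of the frame, which take $O(n^3)$ operations to compute, approximate all the minimal constraints at once.

When the frame consists of time windows, the budget applies to each time point separately.

**Corollary 4.3.** *Let $X_1$ be the origin, and let $S$ confine each other $X_i$ to a window of length $L_i$, with no further constraints. Put $L_1=0$. Suppose that each $T_{ij}$ meets its range and forbids a part of it of total length $\ell_{ij}$. If*

$$\sum_{j:\ \ell_{ij}>0}\frac{\ell_{ij}}{L_i+L_j}\le1\qquad\text{for every }i\ge2, \tag{4.3}$$

*then $S\oplus T$ is consistent.*

**Proof.** The constraint graph of $S$ is a star, and $w_{ij}=L_i+L_j$ for $i\ne j$. The pairs that cross the edge $(1,i)$ are those containing $i$. □

**Illustration.** Let $q$ events share a window of length $L\ge1$, and require them to be pairwise at least one time unit apart. The load is $q(q-1)/(2L)$, but the local load is only $(q-1)/L$. Condition (4.3) reads $L\ge q-1$, which is also necessary.

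## 5. Finding a solution

Lemma 3.4 ends with a passage to the limit. For integral data, one run of TOGGLE is enough.

**Theorem 5.1.** *Let $S$ be a frame for $T$ with $\gamma^*\le1$. Suppose that all finite endpoints are integers, and let $R$ be the largest width. Then a solution of $S\oplus T$ can be found by solving three STPs and making at most $2\gamma nR^2$ sign changes, each at a cost of $O(n+m)$ arithmetic operations.*

**Proof.** Solve $S$, and run TOGGLE with the moves (3.6) and the targets of Lemma 3.4 for $\delta=1/n$. We have $\mu_h\ge1/R$ and $\sum_h\mu_hw_h\le\gamma R$, so (3.5) gives the stated bound.

Let $x$ be the output. For each pair, select an interval of $T_{ij}\cap I_{ij}$ at distance less than $1/n$ from $\Delta_{ij}x$. In the STP formed by these intervals, $x$ violates each inequality by less than $1/n$. Every simple cycle therefore has weight greater than $-1$. That weight is an integer, so it is nonnegative. This STP is thus consistent, and its solutions solve $S\oplus T$. □

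The bound $R$ may be exponential in the size of the input. The difficulty is that a sign change on a narrow pair improves the potential very little, compared with its total range. The rest of this section removes the dependence on $R$.

**Theorem 5.2.** *For every fixed rational $\varepsilon\in(0,1)$, there is a deterministic algorithm which, given a rational TCSP $T$ and a rational frame $S$ with $\gamma\le1-\varepsilon$, finds a solution of $S\oplus T$ in polynomial time. Its running time is $(n/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the size of the input.*

We again use TOGGLE, but with different moves. For each time scale we form a coarser frame in which nearby points are tied together. We then combine the chords of these frames so that all gaps have comparable weight in the potential.

Set

$$\eta=\frac{\varepsilon}{200},\qquad t_h=\frac{\ell_h}{w_h}+\frac{\varepsilon}{2m},\qquad\text{so that}\quad\sum_ht_h\le1-\frac\varepsilon2. \tag{5.1}$$

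Let $Q$ be the least power of two with $Q\ge128n^3/\eta$. Change the unit of time so that $w_h>Q$ for every gap.

Each node $r$ will receive a *radius* $\omega_r\in[1,16n^2]$. For a gap $h$ on the pair $(i,j)$, define

$$y_{hr}=\frac{\omega_r}{\max(w_{ri},w_{rj})},\qquad P_h=\frac1{\max_ry_{hr}},\qquad\kappa_h=P_h\sum_ry_{hr}. \tag{5.2}$$

The first denominator is at least $w_h/2$, and it equals $w_h$ when $r=i$. Hence

$$\frac{w_h}{32n^2}\le P_h\le w_h,\qquad1\le\kappa_h\le n. \tag{5.3}$$

**Lemma 5.3.** *Radii $\omega_r\in[1,16n^2]$ with $\sum_ht_h\kappa_h\le4$ can be computed in polynomial time.*

**Proof.** See Appendix A. □

Fix such radii, and fix a solution $x^0$ of $S$. For each *scale* $p=1,2,4,\dots$, let $S^p$ be the STP obtained from $S$ by adding the equalities

$$X_k-X_r=x^0_k-x^0_r\qquad\text{for all }r,k\text{ with }w_{rk}\le p\,\omega_r. \tag{5.4}$$

It is bounded, and $x^0$ solves it. Let $w_h^p$ and $v^{h,p}$ be the width and the chord, in $S^p$, of the pair to which gap $h$ belongs.

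**Lemma 5.4.** *If $p\ge P_h$, then $w_h^p=0$ and $v^{h,p}=0$. For every scale $p$,*

$$\Bigl(1-\frac{4\kappa_hp}{P_h}\Bigr)w_h\le w_h^p\le w_h. \tag{5.5}$$

**Proof.** See Appendix B. □

**Proof of Theorem 5.2.** *Step 1: weights for the scales.* Call the interval $(Q^{b-1},Q^b]$ *band* $b$, and assign each gap to the band that contains $w_h$. A band is *heavy* if the sum of $t_h\kappa_h$ over its gaps exceeds $\eta$. Band $b$ is *idle* if band $b$ or band $b+1$ is heavy. By Lemma 5.3, at most $8/\eta$ bands are idle.

For real $q\ge1$, let $\Pi(q)=2^{N(q)}$, where $N(q)$ counts the powers of two in $(1,q]$ that lie in no idle band. The function $\Pi$ is nondecreasing, and

$$\frac{q}{2Q^{8/\eta}}\le\Pi(q)\le q,\qquad\frac{\Pi(q')}{\Pi(q)}\le\frac{2q'}q\quad(q'\ge q). \tag{5.6}$$

Put $\pi_1=1$, and $\pi_p=\Pi(p)-\Pi(p/2)$ for $p=2,4,\dots$. Then $\pi_p\ge0$ and $\sum_{p\le q}\pi_p=\Pi(q)$.

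*Step 2: the moves.* Define

$$W_h=\sum_p\pi_pw_h^p,\qquad\mu_h=\frac{t_hw_h}{W_h},\qquad u_h=\mu_h\sum_p\pi_pv^{h,p}. \tag{5.7}$$

By Lemma 5.4, only scales below $P_h\le w_h$ contribute. By (5.3) and (5.5), $w_h^p\ge(1-\eta)w_h$ for $p\le w_h/Q$. Therefore

$$(1-\eta)\,w_h\,\Pi(w_h/Q)\le W_h\le w_h\,\Pi(w_h). \tag{5.8}$$

Likewise, $w_h^p\ge w_h/2$ for $p\le P_h/(8\kappa_h)$. This last number is at least $w_h/(256n^3)\ge1$, so (5.6) gives

$$W_h\ge\frac{w_h}2\,\Pi\Bigl(\frac{P_h}{8\kappa_h}\Bigr)\ge\frac{w_h\,\Pi(P_h)}{32\,\kappa_h}. \tag{5.9}$$

Apply Lemma 3.1 to each $S^p$. Part (i) gives $\Delta_hu_h=t_hw_h>\ell_h$. Part (ii) shows that

$$\mu_h\Delta_hu_g=\mu_h\mu_g\sum_p\pi_p\,\Delta_hv^{g,p}$$

is symmetric in $h$ and $g$. Hence (5.7) is a system of moves.

*Step 3: the moves fit.* Let $C$ be a simple cycle, and put $D=d(C)$, computed in $S$. Shortest paths in $S^p$ are no longer than in $S$, so Lemma 3.1 gives

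$$\operatorname{var}_C(v^{h,p})\le\min\bigl(D,\ \tfrac n2w_h^p\bigr).$$

If $p\ge D$, the equalities (5.4) tie all the nodes of $C$ together, and $\operatorname{var}_C(v^{h,p})=0$ by Lemma 3.1(ii). In particular, (3.3) is immediate when $D\le1$.

Assume that $D>1$. Summing over the scales yields two bounds:

$$\operatorname{var}_C(u_h)\le\tfrac n2\,t_hw_h, \tag{5.10}$$

$$\operatorname{var}_C(u_h)\le t_hD\cdot\frac{w_h\,\Pi(\min(D,P_h))}{W_h}. \tag{5.11}$$

Let $D$ lie in band $b_0$, and let gap $h$ lie in band $b$.

*Case 1: $b\le b_0-2$.* Then $w_h\le D/Q$, and (5.10) gives $\operatorname{var}_C(u_h)\le t_hD$.

*Case 2: $b\ge b_0+2$.* Then $D\le w_h/Q$. By (5.8) and (5.11), $\operatorname{var}_C(u_h)\le t_hD/(1-\eta)$.

*Case 3: band $b$ is heavy.* Bands $b-1$ and $b$ are then idle, so $\Pi(w_h/Q)=\Pi(w_h)\ge\Pi(P_h)$. Again (5.8) and (5.11) give $\operatorname{var}_C(u_h)\le t_hD/(1-\eta)$.

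*Case 4: $|b-b_0|\le1$ and band $b$ is not heavy.* By (5.9) and (5.11), $\operatorname{var}_C(u_h)\le32\,t_h\kappa_hD$. At most three bands are involved, so these gaps contribute at most $96\eta D$ altogether.

Adding up and using (5.1),

$$\sum_h\operatorname{var}_C(u_h)\le\Bigl(\frac{1-\varepsilon/2}{1-\eta}+96\eta\Bigr)D\le\Bigl(1-\frac\varepsilon2+98\eta\Bigr)D\le D.$$

*Step 4: the running time.* Run TOGGLE with $J_h$ equal to the closure of gap $h$, and with $\delta_h=\varepsilon w_h/(2m)$. Then $|J_h|=\Delta_hu_h-\delta_h$, and the output avoids every gap, so it solves $S\oplus T$.

By (5.6) and (5.8),

$$\frac{w_h^2}{4Q^{1+8/\eta}}\le W_h\le w_h^2,\qquad\text{and hence}\qquad t_h\le\mu_hw_h\le4t_hQ^{1+8/\eta}.$$

In particular $\mu_h\delta_h\ge(\varepsilon/2m)^2$. By Lemma 3.3, the number of sign changes is at most

$$8\,Q^{1+8/\eta}\,(2m/\varepsilon)^2=m^2\,(n/\varepsilon)^{O(1/\varepsilon)}.$$

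Computing the moves takes one shortest-paths computation for each scale below $\max_hw_h$, and the number of these scales is polynomial in the size of the input. The vectors $u_h$ and $z$ have rational entries of polynomial length, and by (3.4) so does every $x(s)$. □

## 6. Above the threshold

Up to load 1, consistency is guaranteed. Immediately above it, the problem has the full difficulty of the general TCSP.

**Theorem 6.1.** *For every fixed $\varepsilon>0$, deciding consistency is NP-complete for integral TCSPs whose hull is a frame with $\gamma\le1+\varepsilon$. This remains true with at most two intervals per constraint and polynomially bounded endpoints.*

**Proof.** A choice of one interval from each constraint serves as a certificate, so the problem is in NP. For hardness we reduce from 3-coloring, as in the proof of [9, Theorem 4.1].

Let $H$ be a graph with $q\ge1$ edges, and let $N=\lceil q/\varepsilon\rceil+2$. Introduce time points $O$ and $Y$, and a point $X_v$ for each node $v$ of $H$. Impose

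$$Y-O\in[0,2]\cup\{2N\},\qquad X_v-O\in[0,N],\qquad Y-X_v\in[0,N],$$

and, for every edge $uv$ of $H$,

$$X_v-X_u\in[-N,-1]\cup[1,N].$$

In the hull, $Y-O$ has range $[0,2N]$. Each $X_v-X_u$ has range $[-N,N]$, as one sees by taking $Y-O=N$. The hull is thus a frame, and

$$\gamma=\frac{2N-2}{2N}+\frac{2q}{2N}\le1+\varepsilon.$$

Take $O=0$. A coloring with colors $0,1,2$ gives a solution with $Y=2$. Conversely, no solution has $Y=2N$, since that forces every $X_v$ to equal $N$. So in any solution all the $X_v$ lie in $[0,2]$, and $v\mapsto\lfloor X_v\rfloor$ is a proper 3-coloring. □

## 7. Relations to other formalisms

A *plank* is the region between two parallel hyperplanes. Its *relative width* with respect to a convex body is its width divided by that of the body in the same direction. Bang [6] conjectured that the relative widths of finitely many planks covering a convex body always add up to at least 1.

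Ball [5] proved this for centrally symmetric bodies, and it is also known for planks in two directions [1, 10]. Akopyan and Polyanskii [2] record the general case as still open. For arbitrary bodies of dimension $k$, Bakaev and Yehudayoff [4] prove the lower bound $2/(1+\sqrt k)$.

The solution sets of bounded STPs, taken modulo a common shift of all time points, are known as polytropes, or alcoved polytopes of type A. They include simplices (Example 3.6), so they may be far from symmetric.

**Corollary 7.1.** *Let $K\subset\{x\in\mathbb R^n:x_1=0\}$ be an $(n-1)$-dimensional polytope defined by inequalities $x_j-x_i\le a_{ij}$. If finitely many planks of the form $\{\alpha\le x_j-x_i\le\beta\}$ cover $K$, then their relative widths add up to at least 1.*

**Proof.** Suppose that the sum is less than 1. Enlarge each $[\alpha,\beta]$ to an open interval, keeping the sum below 1. Let $T_{ij}$ be the complement of the intervals on the pair $(i,j)$. The STP defining $K$ is a frame for $T$ with $\gamma<1$, and Theorem 3.5 provides an uncovered point. □

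Apart from Bang's lemma, the closest earlier result is that of Ambrus [3, Theorem 2]. He shows that Bang's inequality holds whenever the contact points and normals can be chosen to satisfy a symmetry condition. Lemma 3.1 shows that such a choice exists for every system of difference constraints, and this is the new ingredient in Section 3.

Sections 4 and 5 contain statements that the conjecture does not make. In Theorem 4.2 the relative widths may add up to order $n$. The search in Bang's lemma is a local search for a quadratic function of signs, a task that is PLS-complete in general [14]. Theorem 5.2 avoids this difficulty by changing the quadratic function. Its use of random radii is borrowed from low-diameter decompositions, such as that of Linial and Saks [12].

Within temporal reasoning, the hull is the relaxation used by Schwalb and Dechter [15], and Theorem 4.2 bounds its error. The disequations studied by Koubarakis [11] correspond to gaps of length zero. When all windows are equal and each pair has at most one gap, centered at zero, Corollary 4.3 reduces to McDiarmid's weighted-degree bound for channel assignment [13].

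For finite domains, van Beek and Dechter [16] derive levels of local consistency from the looseness of the constraints. Our criterion does not carry over to that setting by counting values in place of lengths. Consider integer time points with

$$X_1\le X_2\le X_4,\qquad X_1\le X_3\le X_4,\qquad X_4\le X_1+1.$$

Forbid $X_4-X_1=1$, which is one of two values, and $X_3-X_2=0$, which is one of three. The fractions add up to $5/6$, yet no integer solution remains.

## 8. Summary and conclusions

We have measured how disjunctive a temporal network is by a single number, its load relative to a frame. A load of at most 1 guarantees consistency and bounds the error of the frame's minimal network. The same holds for the smaller local load. For rational data, scenarios can be generated in polynomial time at any fixed distance below load 1, while at any fixed distance above it, deciding consistency is NP-complete.

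The exponent in Theorem 5.2 is large, and we have not tried to reduce it. We do not know whether a solution can be found in polynomial time at load exactly 1, or under the local condition $\gamma^*\le1-\varepsilon$. In both cases we have only the pseudo-polynomial bound of Theorem 5.1. Finally, our proofs require each gap to constrain a difference of two time points. They do not cover gaps in comparisons of durations, and they do not settle Bang's conjecture in general.

## Appendix A. Proof of Lemma 5.3

**Lemma 5.3.** *Radii $\omega_r\in[1,16n^2]$ with $\sum_ht_h\kappa_h\le4$ can be computed in polynomial time.*

**Proof.** First choose the radii independently at random, with $\omega_r=4^k$ having probability $2^{-k-1}$ for $k=0,1,\dots$. Fix a gap $h$, and write $y_r=y_{hr}=\omega_r/\rho_r$, where $\rho_r$ is the denominator in (5.2). Then

$$\kappa_h=\sum_r\frac{y_r}{Y},\qquad Y=\max_ry_r.$$

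Fix $r$ and condition on the other radii. Let $Y'=\max_{r'\ne r}y_{r'}$, and let $j\ge0$ be least with $4^j/\rho_r>Y'$. The event $y_r>Y'$ has conditional probability $2^{-j}$. If $\omega_r=4^k$ with $k<j$, then $y_r/Y\le4^{k-j+1}$. The conditional expectation of $y_r/Y$ is therefore at most

$$2^{-j}+\sum_{k<j}2^{-k-1}\,4^{k-j+1}\le3\cdot2^{-j}.$$

So $\mathbb E[y_r/Y]$ is at most three times the probability that $y_r$ is the unique maximum. These events are disjoint for different $r$, and hence $\mathbb E[\kappa_h]\le3$.

Each radius exceeds $16n^2$ with probability less than $1/(4n)$. Condition on the event that none does, which has probability at least $3/4$. Since $\sum_ht_h\le1$, the conditional expectation of $\sum_ht_h\kappa_h$ is at most 4. The radii are still independent, and each now takes $O(\log n)$ values.

Finally, fix the radii one at a time, never increasing the conditional expectation. These expectations can be computed exactly in polynomial time. Indeed, $Y$ has $O(n\log n)$ possible values $y$, and by independence

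$$\mathbb E\bigl[y_r\mathbf 1_{Y\le y}\bigr]=\mathbb E\bigl[y_r\mathbf 1_{y_r\le y}\bigr]\prod_{r'\ne r}\Pr(y_{r'}\le y).$$

Differences of consecutive values give $\mathbb E[y_r\mathbf 1_{Y=y}]$. Dividing by $y$ and summing over $r$ and $y$ gives $\mathbb E[\kappa_h]$. □

## Appendix B. Proof of Lemma 5.4

**Lemma 5.4.** *If $p\ge P_h$, then $w_h^p=0$ and $v^{h,p}=0$. For every scale $p$,*

$$\Bigl(1-\frac{4\kappa_hp}{P_h}\Bigr)w_h\le w_h^p\le w_h.$$

**Proof.** Let gap $h$ belong to the pair $(i,j)$. If $p\ge P_h$, some node $r$ has $\max(w_{ri},w_{rj})\le p\,\omega_r$. Both $X_i$ and $X_j$ are then tied to $X_r$, so $w_h^p=0$. The triangle inequality and (3.1) give $v^{h,p}=0$. The upper bound on $w_h^p$ holds because $S^p$ is tighter than $S$.

For the lower bound, replace each $X_k$ by $X_k-x^0_k$. This changes no width, and it makes $0\le d_{kl}\le w_{kl}$ for all $k,l$. Now $S^p$ is represented by the complete graph with weights $d_{kl}$, together with new arcs of weight zero. Each new arc joins a node $r$, which we call its *center*, to a node $k$ with $w_{rk}\le p\,\omega_r$, in one direction or the other.

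Take simple shortest paths from $i$ to $j$ and from $j$ to $i$ in this graph. Their total length is $w_h^p$. Let $Z$ be the set of centers of the new arcs that they use. Each node is incident with at most four arcs of the two paths.

Replace every new arc by the original arc with the same tail and head. If its center is $r$, this adds at most $p\,\omega_r$ to the length. We obtain a closed walk through $i$, $j$ and all of $Z$, whose length $\Lambda$ in the weights $d$ satisfies

$$\Lambda\le w_h^p+4p\sum_{r\in Z}\omega_r.$$

Any two nodes of this walk have width at most $\Lambda$ in $S$. Hence $w_h\le\Lambda$, and by (5.2), $\omega_r\le y_{hr}\Lambda$ for every $r\in Z$. It follows that

$$w_h^p\ge\Lambda\Bigl(1-4p\sum_ry_{hr}\Bigr)=\Lambda\Bigl(1-\frac{4\kappa_hp}{P_h}\Bigr).$$

If the last factor is nonnegative, the claim follows from $\Lambda\ge w_h$. Otherwise it follows from $w_h^p\ge0$. □
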